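\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,algorithm,algpseudocode,booktabs,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Hm}{\mathsf{H}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\artanh}{artanh}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title{\bf A Dimension-Free Inexact LMO for Muon-type Methods:\\ the Sharp Convergence Rate of the QR Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Muon-type methods approximately solve a linear minimization oracle (LMO) over the spectral-norm ball. Qian and Richt\'arik recently handled degenerate momentum matrices by measuring the LMO error in objective value. However, their solver needs more inner steps as the rank grows, and their bounds contain an error floor. We show that the unshifted QR iteration from a Gaussian start avoids both, and we determine its worst-case rate. With a complex start, two QR factorizations attain in expectation at least a fraction $\pi/4$ of the optimal value for every matrix of every size, three attain $8\pi/27$, and $T$ attain an explicit $\gamma_T=1-(1+o(1))\pi^2/(24T^2)$. Each constant is the best possible. No rank, condition number or spectral gap enters. The same theorem gives the sharp dimension-free rate at which the QR iteration computes a singular value decomposition in the Frobenius norm. With a real start the worst-case LMO error is again $\Theta(T^{-2})$. In contrast, no polynomial or rational polar iteration of bounded degree attains any constant fraction. As a consequence, Gluon converges with no error floor in the non-convex and star-convex cases. In the non-convex case, one QR factorization per iteration on average recovers the exact-LMO bound up to a factor that tends to one uniformly in the dimension.
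\end{abstract}

\section{Introduction}

The problem studied here is
\begin{equation}\label{p:p}
\min_{X\in\mathcal S}\ \{f(X):=\E_{\xi\sim\mathcal D}[f_\xi(X)]\},
\end{equation}
where $X=[X_1,\dots,X_p]$ collects the weight matrices $X_i\in\R^{m_i\times n_i}$ of a model and $f_\xi$ is the loss on the sample $\xi$. The function $f$ is continuously differentiable and bounded below. We write $\|\cdot\|$, $\|\cdot\|_\star$ and $\|\cdot\|_{\rm F}$ for the spectral, nuclear and Frobenius norms.

Muon \cite{jordan} solves (\ref{p:p}) by moving each layer along an orthogonalized momentum. Its idealized form, and extensions such as Scion \cite{pethick} and Gluon \cite{gluon}, take the direction from the LMO
\begin{equation}\label{eq:lmo}
\min\{\langle M,D\rangle:\|D\|\le1\}=-\|M\|_\star ,
\end{equation}
where $M$ is the momentum. Convergence with the exact LMO was established in \cite{pethick,kovalev,gluon}.

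In practice (\ref{eq:lmo}) is solved by a few steps of Newton--Schulz or Polar Express \cite{amsel}. The analyses in \cite{shulgin,kim} measure the error by the distance to the polar factor, and their guarantees deteriorate as the smallest positive singular value of the rescaled momentum approaches zero. Bounds that need no such lower bound are available in the Frobenius geometry \cite{peng}, but converting them to the nuclear norm costs a factor that grows with the rank. Qian and Richt\'arik \cite{qian} treated the degenerate case in the spectral geometry through the following condition on the objective value (see also \cite{choudhury}).

\begin{assumption}[\cite{qian}]\label{as:qr}
For some $0\le\delta<1$ and $\epsilon_1\ge0$, the inexact solution $\hat D$ satisfies $\|\hat D\|\le1+\delta$, and it satisfies $\langle M,\hat D\rangle\le-(1-\delta)\|M\|_\star$ whenever $\|M\|_\star>\epsilon_1$.
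\end{assumption}

\subsection{Three limitations of the existing guarantees}

(1) The threshold $\epsilon_1$ leaves an additive term in the convergence bounds of \cite{qian}. For a matrix of rank $r$ and a normalization constant $\epsilon_{ns}$, their solver is run for order $\ln(1/l)$ steps, where $l$ is of order $\delta\epsilon_1/(r^{3/2}(\epsilon_1+\sqrt r\,\epsilon_{ns}))$. A fixed inner budget therefore gives a fixed error floor.

(2) The dependence on the rank is inherent to this type of solver. Newton--Schulz, Polar Express and the rational polar iterations \cite{zolo} apply an odd rational function to the singular values. If that function has degree $d$, then on some $n\times n$ matrix it attains at most a fraction $4d/\ln n$ of the optimal value, even if it is tuned to that matrix. For polynomials bounded by one on $[0,\|M\|]$, the fraction is at most $(3+\ln d)/\ln n$ (Proposition~\ref{pro:rational}).

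(3) Assumption~\ref{as:qr} does not require $\hat D$ to be near the polar factor, so it admits quite different solvers. A natural candidate is the QR iteration, which underlies the QLP decomposition \cite{stewart}, its randomized versions \cite{wu,gopal}, and the optimizers Dion and Orth-Dion \cite{dion,orthdion}. However, its classical convergence rates are governed by ratios of consecutive singular values \cite{huckaby}, and the analysis of Orth-Dion assumes a spectral gap. The standard gap-free bounds for power and subspace iteration need order $\ln(n)/\delta$ steps \cite{kw,hmt,musco}, so the dimension returns.

These limitations lead to the following question.

\medskip
\emph{Can the spectral-norm LMO be solved to any prescribed relative accuracy by a number of steps that depends on that accuracy alone, and what exactly does each step achieve?}
\medskip

We answer both parts for the QR iteration.

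\subsection{Contributions}

\begin{itemize}
\item[(1)] We determine the exact worst-case accuracy of $T$ steps of the QR iteration with a complex Gaussian start, over all matrices of all sizes (Theorem~\ref{th:main}). The result covers every $T\ge2$ and every Schatten exponent $0<q<2(T-1)$. The case $q=1$ concerns the LMO, and $q=2$ concerns the computed singular value decomposition (SVD). The algorithm is classical. To our knowledge, a rate for it that is free of both the spectral gaps and the dimension is new.
\item[(2)] For a real Gaussian start, we prove that the worst-case LMO error is $\Theta(T^{-2})$, and that two factorizations already attain a third of the optimal value (Theorem~\ref{th:real}).
\item[(3)] We prove convergence of Gluon with this LMO under layer-wise $(L^0,L^1)$-smoothness, in the non-convex case and in the star-convex case with weight decay (Theorems~\ref{th:nc} and~\ref{th:sc}). The bounds have no error floor and need no assumption on the momentum matrices.
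\end{itemize}

\section{Solution by the QR iteration}

After transposing if necessary, let $M\in\R^{m\times n}$ with $m\ge n$. Its positive singular values are $\sigma_1\ge\dots\ge\sigma_r$. In a QR factorization, $Q$ has $n$ orthonormal columns and $R$ is upper triangular with nonnegative diagonal. If the factorization is not unique, any choice is allowed. The superscript $\Hm$ denotes the conjugate transpose.

\begin{algorithm}[h]
\caption{Inexact LMO by the QR iteration}\label{alg:qr}
\begin{algorithmic}[1]
\State \textbf{Input:} $M\in\R^{m\times n}$, number of steps $T\ge2$
\State Draw an $n\times n$ matrix $Q_0$ with independent standard (real or complex) Gaussian entries
\For{$s=1,\dots,T$}
\State Let $M_s=M$ if $s$ is odd and $M_s=M^\top$ if $s$ is even
\State Compute the QR factorization $M_sQ_{s-1}=Q_sR_s$
\EndFor
\State \textbf{Output:} $\hat D=-\operatorname{Re}(Q_TQ_{T-1}^\Hm)$ if $T$ is odd, and $\hat D=-\operatorname{Re}(Q_{T-1}Q_T^\Hm)$ if $T$ is even
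\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:qr} uses no rescaling, pivoting, shifts or tuned coefficients. Taking the real part does not increase the spectral norm, and $Q_T^\Hm M_TQ_{T-1}=R_T$. Hence we always have
\begin{equation}\label{eq:trace}
\|\hat D\|\le1,\qquad\langle M,\hat D\rangle=-\tr R_T .
\end{equation}
For $0<\theta<1$ and $0<q<2(T-1)$, define
$$
c(\theta):=\frac{\pi\theta}{\sin(\pi\theta)},\qquad
\gamma_{T,q}:=\frac{c\big(\frac q{2T}\big)^{T}}{c\big(\frac q{2(T-1)}\big)^{T-1}},\qquad \gamma_T:=\gamma_{T,1}.
$$

\begin{theorem}\label{th:main}
Run Algorithm~\ref{alg:qr} with a complex start, and let $0<q<2(T-1)$.

1. For all $m\ge n$ and all $M\in\R^{m\times n}$,
\begin{equation}\label{eq:main}
\E\sum_{j=1}^n(R_T)_{jj}^{\,q}\ \ge\ \gamma_{T,q}\sum_{j=1}^r\sigma_j^q .
\end{equation}

2. For each $T$ and $q$, part 1 is false if $\gamma_{T,q}$ is replaced by any larger constant.
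\end{theorem}

\begin{corollary}\label{co:main}
With a complex start, the following hold for every $M$.

1. We have $\E\langle M,\hat D\rangle\le-\gamma_T\|M\|_\star$. The constant is sharp, and $1-\gamma_T\sim\pi^2/(24T^2)$.

2. For $T\ge3$, discarding the off-diagonal part of $R_T$ gives an approximate SVD with
$$
\E\big\|M_T-Q_T\diag(R_T)Q_{T-1}^\Hm\big\|_{\rm F}^2\le(1-\gamma_{T,2})\|M\|_{\rm F}^2 .
$$
The constant is sharp, and $1-\gamma_{T,2}\sim\pi^2/(6T^2)$.

3. For $0<\delta<1$, two QR factorizations and $\frac12\log_2(1/\delta)+\mathcal O(1)$ matrix products suffice to compute a direction with $\|\hat D\|\le1$ and $\E\langle M,\hat D\rangle\le-(1-\delta)\|M\|_\star$.
\end{corollary}

Thus Assumption~\ref{as:qr} holds in expectation with $\epsilon_1=0$ and $\delta=1-\gamma_T$. Some values of $\gamma_T$ are listed below.
\begin{center}
\begin{tabular}{cccccc}
\toprule
$T$&2&3&4&5&7\\
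\midrule
$\gamma_T$&$\pi/4\approx0.785$&$8\pi/27\approx0.931$&$0.966$&$0.979$&$0.990$\\
\bottomrule
\end{tabular}
\end{center}

Complex arithmetic costs a constant factor more. The next theorem shows that it is not needed for a dimension-free rate.

\begin{theorem}\label{th:real}
Run Algorithm~\ref{alg:qr} with a real start.

1. For every $M$, we have $\E\langle M,\hat D\rangle\le-\gamma_T^{\R}\|M\|_\star$, where $\gamma_T^\R:=\max\{3^{-1/(T-1)},\,e^{-26/T^2}\}$.

2. Part 1 is false if $\gamma_T^\R$ is replaced by any constant larger than $\gamma_T$.
\end{theorem}

\paragraph{Why the dimension disappears}
The bound (\ref{eq:main}) cannot be proved one diagonal entry at a time. Suppose that $\E(R_T)_{jj}\ge a\sigma_j$ held for all $M$ and $j$, with $a=a(T)>0$. Then Jensen's inequality and sharpness would give $\gamma_{T,q}\ge a^q$ for $q\ge1$. This is impossible, since $\gamma_{T,q}\to0$ as $q\uparrow2(T-1)$.

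The proof uses an identity for the whole diagonal instead. Let $d_j(s)$ be the $j$-th diagonal entry of $R_s\cdots R_1$, and let $\Gamma_j$ be an independent ${\rm Gamma}(j,1)$ variable. For a complex start and $0<q<2s$, we show that
\begin{equation}\label{eq:identity}
\sum_{j=1}^r\E\left(\frac{d_j(s)^2}{\Gamma_j}\right)^{q/(2s)}=c\Big(\frac q{2s}\Big)\sum_{j=1}^r\sigma_j^q .
\end{equation}
Since $(R_T)_{jj}=d_j(T)/d_j(T-1)$, H\"older's inequality between $s=T-1$ and $s=T$ gives (\ref{eq:main}). Identity (\ref{eq:identity}) rests on a distributional formula from wireless communications, due to Gao, Smith and Clark \cite{gao}, which we prove for completeness. H\"older's inequality is asymptotically tight for spectra with $\sigma_j^q$ proportional to $1/j$.

\paragraph{Scope of the results}
Our bounds are in exact arithmetic. Part 3 of Corollary~\ref{co:main} uses repeated squaring and is not meant as a numerically stable method. The start must be independent of $M$, so the warm-started low-rank iterations of \cite{dion,orthdion} are not covered. We leave open whether a real start attains the constant $\gamma_T$ itself.

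\section{The convergence of Gluon with the QR-based LMO}

We use the assumptions of \cite{gluon,qian} with the spectral norm in every layer.

\begin{assumption}\label{as:smooth}
There are constants $L_i^0,L_i^1\ge0$ such that, for all $X,Y\in\mathcal S$ and all $i$,
$$\|\nabla_if(X)-\nabla_if(Y)\|_\star\le\big(L_i^0+L_i^1\|\nabla_if(X)\|_\star\big)\|X_i-Y_i\|.$$
\end{assumption}

\begin{assumption}\label{as:noise}
For all $X$ and $i$, $\E_\xi[\nabla_if_\xi(X)]=\nabla_if(X)$ and $\E_\xi\|\nabla_if_\xi(X)-\nabla_if(X)\|_{\rm F}^2\le\sigma^2$. The constant $\rho$ satisfies $\|\cdot\|_\star\le\rho\|\cdot\|_{\rm F}$ in every layer.
\end{assumption}

Algorithm~\ref{alg:gluon} recomputes the direction once every $N$ iterations, and $N=1$ is the usual update. Reusing work across iterations is a familiar device; see, for example, \cite{cache}. From now on, $\gamma$ denotes $\gamma_T$ for a complex start and $\gamma_T^\R$ for a real start. The results below also hold for the exact LMO, with $\gamma=1$.

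\begin{algorithm}[h]
\caption{Gluon with the QR-based LMO}\label{alg:gluon}
\begin{algorithmic}[1]
\State \textbf{Input:} $X^0$, radii $t_i\eta>0$, $\alpha\in(0,1]$, weight decay $\beta\in[0,1)$, integers $T\ge2$, $N\ge1$
\For{$k=0,\dots,K-1$}
\State Sample $\xi^k\sim\mathcal D$ independently of the past
\For{$i=1,\dots,p$}
\State $M_i^k=(1-\alpha)M_i^{k-1}+\alpha\nabla_if_{\xi^k}(X^k)$, where $M_i^{-1}:=\nabla_if_{\xi^0}(X^0)$
\State If $N$ divides $k$, compute $\hat D_i^k$ from $M_i^k$ by Algorithm~\ref{alg:qr} with a fresh start
\State Otherwise set $\hat D_i^k=\hat D_i^{k-1}$
\State $X_i^{k+1}=(1-\beta)X_i^k+t_i\eta\hat D_i^k$
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:nc}
Let Assumptions~\ref{as:smooth} and~\ref{as:noise} hold, and run Algorithm~\ref{alg:gluon} with $\beta=0$. Put $\Delta^0:=f(X^0)-\inf f$, $\Lambda:=\frac1\alpha+2(N-1)$ and $\vartheta:=(2\Lambda+\frac12)\eta\max_iL_i^1t_i$. If $\vartheta<\gamma$, then
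\begin{align*}
&\frac1K\sum_{k=0}^{K-1}\sum_{i=1}^pt_i\,\E\|\nabla_if(X^k)\|_\star\\
&\quad\le\mathcal B(\gamma,N):=\frac1{\gamma-\vartheta}\left[\frac{\Delta^0}{\eta K}+2\rho\sigma\Big(\frac\Lambda K+\sqrt\alpha\Big)\sum_{i=1}^pt_i+\Big(2\Lambda+\frac12\Big)\eta\sum_{i=1}^pL_i^0t_i^2\right].
\end{align*}
\end{theorem}

Here $\mathcal B(1,1)$ is the bound for the exact LMO. When all $L_i^1=0$, it coincides with the bound of \cite{qian} at $\delta=\epsilon_1=0$. It contains the dimension through $\rho$, and our solver adds no further dependence.

\begin{corollary}\label{co:nc}
In Theorem~\ref{th:nc}, let $K\ge2$, $\eta=K^{-3/4}$ and $\alpha=K^{-1/2}$. In both cases below, $\vartheta\le\gamma/2$ holds for all large $K$, and we assume it.

1. With $N=1$ and $T=2$, the bound is $\mathcal O(K^{-1/4})$. If all $L_i^1=0$, it equals $\frac4\pi\mathcal B(1,1)$ for a complex start and $3\mathcal B(1,1)$ for a real start.

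2. With $N=T=\lceil K^{1/6}\rceil$, each layer uses at most $K+T$ QR factorizations in total, and
$$\mathcal B(\gamma,N)\le(1+CK^{-1/3})\,\mathcal B(1,1)$$
for an absolute constant $C$.
\end{corollary}

The deterministic case is included. With $\sigma=0$, $\alpha=N=1$ and $\eta=K^{-1/2}$, Theorem~\ref{th:nc} gives the rate $\mathcal O(K^{-1/2})$ for any fixed $T\ge2$, with no explicit dependence on the dimension.

\section{Gluon with weight decay for the star-convex case}

We now turn to the setting of \cite{kovalev,qian}, in which weight decay keeps the iterates bounded.

\begin{assumption}\label{as:star}
There is a minimizer $X^*$ such that $f(\lambda X^*+(1-\lambda)X)\le\lambda f(X^*)+(1-\lambda)f(X)$ for all $X\in\mathcal S$ and $\lambda\in[0,1]$.
\end{assumption}

\begin{theorem}\label{th:sc}
Let Assumptions~\ref{as:smooth}, \ref{as:noise} and~\ref{as:star} hold. Fix $\nu\in[0,1)$ and put
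$$D_\nu:=\max_i\max\left\{\frac{\|X_i^0\|}{t_i},\ \frac{\|X_i^*\|}{(1-\nu)\gamma t_i}\right\}.$$
Run Algorithm~\ref{alg:gluon} with $N=1$, $0<\beta<\alpha$, $\eta\ge\beta D_\nu$, and $4L_i^1t_i\eta\le\nu\gamma(\alpha-\beta)$ for all $i$. Then
$$
\E[f(X^K)-f(X^*)]\le(1-\beta)^K\Delta^0+\sum_{i=1}^pt_i\eta\left(\frac{2\rho\sigma}\alpha+\frac{2\sqrt\alpha\rho\sigma}\beta+\frac{4L_i^0t_i\eta}{\beta(\alpha-\beta)}\right).
$$
\end{theorem}

\begin{corollary}\label{co:sc}
In Theorem~\ref{th:sc}, take $\beta=\frac{\ln K}K$, $\alpha=\beta^{2/3}$ and $\eta=\beta D_\nu$. If $0<\beta\le\frac18$ and $8L_i^1t_iD_\nu\beta^{1/3}\le\nu\gamma$ for all $i$, then
$$
\E[f(X^K)-f(X^*)]\le\frac{\Delta^0}K+\Big(\frac{\ln K}K\Big)^{1/3}\sum_{i=1}^pt_iD_\nu\big(4\rho\sigma+8L_i^0t_iD_\nu\big).
$$
\end{corollary}

This is the star-convex rate of \cite{qian} without its additive $\epsilon_1$ term, and two QR factorizations per layer and iteration suffice for it.

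\begin{thebibliography}{99}\small
\bibitem{dion} K. Ahn et al. Dion: Distributed orthonormalized updates. arXiv:2504.05295, 2025.
\bibitem{amsel} N. Amsel, D. Persson, C. Musco, R. M. Gower. The Polar Express: Optimal matrix sign methods and their application to the Muon algorithm. arXiv:2505.16932, 2025.
\bibitem{choudhury} S. Choudhury, X. Cheng, M. Tak\'a\v c, S. Na, M. Kolar. Muon with Nesterov momentum: Heavy-tailed noise and (randomized) inexact polar decomposition. arXiv:2605.06884, 2026.
\bibitem{cutkosky} A. Cutkosky, H. Mehta. Momentum improves normalized SGD. ICML, 2020.
\bibitem{ds} K. R. Davidson, S. J. Szarek. Local operator theory, random matrices and Banach spaces. \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
\bibitem{cache} B. Dev, S. Bohara, M. Tak\'a\v c, S. Horv\'ath. CacheMuon: Using temporal preconditioning to approximate polar factor. arXiv:2606.16371, 2026.
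\bibitem{gao} H. Gao, P. J. Smith, M. V. Clark. Theoretical reliability of MMSE linear diversity combining in Rayleigh-fading additive interference channels. \emph{IEEE Trans. Commun.} 46, 1998.
\bibitem{gopal} A. Gopal, P.-G. Martinsson. The PowerURV algorithm for computing rank-revealing full factorizations. arXiv:1812.06007, 2018.
\bibitem{hmt} N. Halko, P.-G. Martinsson, J. A. Tropp. Finding structure with randomness. \emph{SIAM Review} 53, 2011.
\bibitem{huckaby} D. A. Huckaby, T. F. Chan. On the convergence of Stewart's QLP algorithm for approximating the SVD. \emph{Numer. Algorithms} 32, 2003.
\bibitem{jordan} K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.
\bibitem{kim} G. Y. Kim, M. Oh. Convergence of Muon with Newton--Schulz. arXiv:2601.19156, 2026.
\bibitem{kovalev} D. Kovalev. Understanding gradient orthogonalization for deep learning via non-Euclidean trust-region optimization. arXiv:2503.12645, 2025.
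\bibitem{kw} J. Kuczy\'nski, H. Wo\'zniakowski. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. \emph{SIAM J. Matrix Anal. Appl.} 13, 1992.
\bibitem{mp} V. A. Mar\v cenko, L. A. Pastur. Distribution of eigenvalues for some sets of random matrices. \emph{Math. USSR-Sbornik} 1, 1967.
\bibitem{musco} C. Musco, C. Musco. Randomized block Krylov methods for stronger and faster approximate singular value decomposition. NeurIPS, 2015.
\bibitem{orthdion} T. Nakamori et al. Orth-Dion: Eliminating geometric mismatch in distributed low-rank spectral optimization. arXiv:2605.16341, 2026.
\bibitem{zolo} Y. Nakatsukasa, R. W. Freund. Computing fundamental matrix decompositions accurately via the matrix sign function in two iterations. \emph{SIAM Review} 58, 2016.
\bibitem{newman} D. J. Newman. Rational approximation to $|x|$. \emph{Michigan Math. J.} 11, 1964.
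\bibitem{peng} H. Peng, H. Wang, Y. Yu. Convergence of practical Muon with finite Newton--Schulz iterations and Nesterov momentum. arXiv:2609.39595, 2026.
\bibitem{pethick} T. Pethick et al. Training deep learning models with norm-constrained LMOs. arXiv:2502.07529, 2025.
\bibitem{qian} X. Qian, P. Richt\'arik. Convergence analysis of Muon-type methods with inexact LMO in the degenerate case. arXiv:2606.21581, 2026.
\bibitem{gluon} A. Riabinin, E. Shulgin, K. Gruntkowska, P. Richt\'arik. Gluon: Making Muon \& Scion great again! arXiv:2505.13416, 2025.
\bibitem{shulgin} E. Shulgin, S. AlRashed, F. Orabona, P. Richt\'arik. Beyond the ideal: Analyzing the inexact Muon update. arXiv:2510.19933, 2025.
\bibitem{stewart} G. W. Stewart. The QLP approximation to the singular value decomposition. \emph{SIAM J. Sci. Comput.} 20, 1999.
\bibitem{wu} N. Wu, H. Xiang. Randomized QLP algorithm and error analysis. arXiv:1811.09334, 2018.
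\end{thebibliography}

\clearpage
\appendix
\part*{Appendix}

\section{Some propositions}

The first proposition justifies limitation (2). The factorization in its proof goes back to Newman \cite{newman}.

\begin{proposition}\label{pro:rational}
Let $n\ge2$ and $M=\diag(1,\frac12,\dots,\frac1n)$. Let $\varphi$ be a real odd rational function whose numerator and denominator have degree at most $d$, where $d\ge1$, and let $\hat D=-\varphi(M)$.

(i) If $\|\hat D\|\le1$, then $-\langle M,\hat D\rangle\le\frac{4d}{\ln n}\|M\|_\star$.

(ii) If $\varphi$ is a polynomial with $|\varphi|\le1$ on $[0,1]$, then $-\langle M,\hat D\rangle\le\frac{3+\ln d}{\ln n}\|M\|_\star$.
\end{proposition}

\begin{proof}
Since $\|M\|_\star\ge\ln n$, it suffices to bound $\sum_i\varphi(1/i)/i$ by $4d$ and by $3+\ln d$, respectively. We may assume $\varphi\not\equiv0$.

(i) Write $\varphi=A/B$ in lowest terms. One of $A,B$ is even and the other is odd, so $S:=B-A$ satisfies $|S(-x)|=|B(x)+A(x)|$. For a nonzero complex root $z$ of $S$ and $x>0$, put $u_z(x)=\min\{x/|z|,|z|/x\}$. If $0\le\varphi(x)\le1$, then
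$$
\varphi(x)\le\artanh\varphi(x)=\frac12\ln\left|\frac{S(-x)}{S(x)}\right|\le\sum_z\frac12\ln\frac{x+|z|}{|x-|z||}=\sum_z\artanh u_z(x).
$$
Here roots are counted with multiplicity and the value $+\infty$ is allowed. Since $\artanh$ is convex on $[0,1)$ and $\tanh1>\frac34$, we have $\min\{1,\artanh u\}\le\frac43u$. Thus $\varphi(1/i)\le\frac43\sum_zu_z(1/i)$ for all $i\le n$. With $w=1/|z|$,
$$\sum_{i\ge1}\frac{u_z(1/i)}i=\sum_{i\le w}\frac1w+w\sum_{i>w}\frac1{i^2}\le3 .$$
There are at most $d$ roots, which gives the bound $4d$.

(ii) Bernstein's inequality, applied to the trigonometric polynomial $\varphi(\sin y)$, gives $|\varphi(x)|\le d\arcsin x\le\frac\pi2dx$ on $[0,1]$. Hence the sum is at most $\sum_{i\le d}\frac1i+\frac{\pi d}2\sum_{i>d}\frac1{i^2}\le3+\ln d$.
\end{proof}

For the analysis of Algorithm~\ref{alg:qr} we may assume $M\ne0$. Let $M=U\Sigma V^\top$ be the compact SVD, with $\Sigma=\diag(\sigma_1,\dots,\sigma_r)$. Then $G:=V^\top Q_0$ is an $r\times n$ standard Gaussian matrix. Let $S_j(s)$ be the leading $j\times j$ block of $G^\Hm\Sigma^{2s}G$, and recall that $d_j(s)=(R_s\cdots R_1)_{jj}$.

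\begin{proposition}\label{pro:pivots}
For a real or complex start, almost surely, all $j\le r$ and $1\le s\le T$ satisfy
$$
\prod_{l\le j}d_l(s)^2=\det S_j(s)>0,\qquad d_j(s)^2=\frac1{(S_j(s)^{-1})_{jj}},\qquad(R_T)_{jj}=\frac{d_j(T)}{d_j(T-1)} .
$$
Moreover, let $h$ be an independent standard Gaussian vector of length $j$ over the same field. Then $h^\Hm S_j(s)^{-1}h$ has the same law as $\|h\|_2^2/d_j(s)^2$.
\end{proposition}

\begin{proof}
By induction, $M_s\cdots M_1Q_0=Q_sP_s$, where $P_s=R_s\cdots R_1$ is upper triangular. Hence
$$P_s^\Hm P_s=Q_0^\Hm(M^\top M)^sQ_0=G^\Hm\Sigma^{2s}G .$$
Taking leading principal minors gives the first formula. They are positive for $j\le r$, because the first $r$ columns of $G$ are almost surely independent. The second formula is Cramer's rule, and the third follows from $P_T=R_TP_{T-1}$. Finally, the law of $S_j(s)$ is invariant under orthogonal conjugation in the real case and unitary conjugation in the complex case. So we may condition on $h$ and replace it by $\|h\|_2$ times the $j$-th coordinate vector.
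\end{proof}

The next formula is the noiseless case of the formula in \cite{gao}.

\begin{proposition}\label{pro:law}
Let $1\le j\le r$, and let $z_1,\dots,z_r,h$ be independent standard complex Gaussian vectors in $\C^j$. For $a_1,\dots,a_r,\lambda>0$,
$$
\Prob\Big(\sum_{i=1}^ra_iz_iz_i^\Hm\succeq\lambda hh^\Hm\Big)=\Prob(I_1+\dots+I_r\ge j),
$$
where the $I_i$ are independent Bernoulli variables with means $a_i/(a_i+\lambda)$.
\end{proposition}

\begin{proof}
By scaling, take $\lambda=1$. For $u\in[0,1)^r$ and $\varepsilon>0$, put $a_i=u_i/(1-u_i)$ and
$$F_\varepsilon(u):=\Prob\Big(\varepsilon I+\sum_ia_iz_iz_i^\Hm\succ hh^\Hm\Big).$$
We first show that $F_\varepsilon$ is affine in each $u_i$. Fix $i$, and write $a=a_i$, $B=\varepsilon I+\sum_{l\ne i}a_lz_lz_l^\Hm$ and $Y=[z_i,h]\in\C^{j\times2}$. The law of $Y$ is unchanged if it is multiplied on the right by an independent Haar unitary $2\times2$ matrix. Therefore
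$$F_\varepsilon(u)=\Prob(B+YCY^\Hm\succ0),\qquad C=aI_2-(1+a)vv^\Hm ,$$
where $v$ is an independent uniform unit vector in $\C^2$.

The matrix $B+YCY^\Hm$ is a positive definite matrix minus a positive semidefinite matrix of rank at most one. So it is positive definite exactly when its determinant is positive, that is, when $\det(I_2+WC)>0$ for $W=Y^\Hm B^{-1}Y$. Condition on $B$ and $Y$, and let $0\le w_1\le w_2$ be the eigenvalues of $W$. They do not depend on $a$. We have $v^\Hm Wv=(1-\omega)w_1+\omega w_2$ with $\omega$ uniform on $[0,1]$, and so
\begin{align*}
\det(I_2+WC)&=1+a(w_1+w_2)-(1+a)v^\Hm Wv-aw_1w_2\\
&=(1-\omega)(1-w_1)(1+aw_2)+\omega(1-w_2)(1+aw_1).
\end{align*}
The conditional probability that this is positive is $0$ if $w_1\ge1$, and it is $1$ if $w_1<1$ and $w_2\le1$. In the remaining case $w_1<1<w_2$, it is
$$\frac{(1-w_1)(1+aw_2)}{(1+a)(w_2-w_1)}=\frac{1-w_1}{w_2-w_1}\,(1-u_i+u_iw_2).$$
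The cases do not depend on $u_i$, and each value is affine in $u_i$. This proves the claim.

As $\varepsilon\downarrow0$, $F_\varepsilon(u)$ decreases to $F(u):=\Prob(\sum_ia_iz_iz_i^\Hm\succeq hh^\Hm)$. Hence $F$ is the restriction to $[0,1)^r$ of a multi-affine polynomial, which is determined by its values on $\{0,1\}^r$. To find them, let $u_i\uparrow1$ for $i\in J$ and put $u_i=0$ otherwise. If $|J|\ge j$, the vectors $z_i$, $i\in J$, almost surely span $\C^j$, and the limit is $1$. If $|J|<j$, then $h$ is almost surely outside their span, and the limit is $0$. The multi-affine polynomial $u\mapsto\Prob(\sum_iI_i\ge j)$ has the same values.
\end{proof}

\section{Proofs for the complex start}

\subsection{Proof of Theorem~\ref{th:main}, part 1}

Let $\Gamma_1,\dots,\Gamma_r$ be independent of $Q_0$, with $\Gamma_j\sim{\rm Gamma}(j,1)$. This is the law of $\|h\|_2^2$ for a standard complex Gaussian $h\in\C^j$. We have $S_j(s)=\sum_i\sigma_i^{2s}z_iz_i^\Hm$, where $z_i^\Hm$ consists of the first $j$ entries of the $i$-th row of $G$. Also, $S_j(s)\succeq\lambda hh^\Hm$ if and only if $\lambda h^\Hm S_j(s)^{-1}h\le1$. Propositions~\ref{pro:pivots} and~\ref{pro:law} therefore give
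\begin{equation}\label{eq:law}
\Prob\left(\frac{d_j(s)^2}{\Gamma_j}\ge\lambda\right)=\Prob(I_1+\dots+I_r\ge j),\qquad\E I_i=\frac{\sigma_i^{2s}}{\sigma_i^{2s}+\lambda}.
\end{equation}
The sum of the right-hand side over $j=1,\dots,r$ is $\sum_i\E I_i$. Hence, for $0<\theta<1$,
$$
\sum_{j=1}^r\E\left(\frac{d_j(s)^2}{\Gamma_j}\right)^\theta=\sum_{i=1}^r\int_0^\infty\theta\lambda^{\theta-1}\frac{\sigma_i^{2s}}{\sigma_i^{2s}+\lambda}\,d\lambda=c(\theta)\sum_{i=1}^r\sigma_i^{2s\theta}.
$$
The choice $\theta=q/(2s)$ proves (\ref{eq:identity}). It is admissible for $s=T-1$ and $s=T$, because $q<2(T-1)$.

Put $Z_j(s)=(d_j(s)^2/\Gamma_j)^{q/(2s)}$, with the same $\Gamma_j$ for both values of $s$. By Proposition~\ref{pro:pivots},
$$Z_j(T)=\big((R_T)_{jj}^{\,q}\big)^{1/T}\,Z_j(T-1)^{(T-1)/T}.$$
H\"older's inequality, applied to the sum and the expectation together, yields
$$
\sum_{j\le r}\E Z_j(T)\le\Big(\sum_{j\le r}\E(R_T)_{jj}^{\,q}\Big)^{1/T}\Big(\sum_{j\le r}\E Z_j(T-1)\Big)^{(T-1)/T}.
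$$
Substituting (\ref{eq:identity}) on both sides and raising to the power $T$ gives (\ref{eq:main}). \qed

\subsection{Proof of Theorem~\ref{th:main}, part 2}\label{sec:sharp}

Fix an integer $b\ge2$ and put $\tau_i=i^{-1/q}$ for $i\le b$. Let $M$ be the diagonal matrix of size $n=b\mu$ in which each $\tau_i$ appears $\mu$ times. Then $\sum_j\sigma_j^q\ge\mu\ln b$. We let $\mu\to\infty$ first and $b\to\infty$ afterwards.

\paragraph{Step 1: the limit $\mu\to\infty$.}
For $\kappa\in(0,b)$ and $s\in\{T-1,T\}$, let $\lambda_s=\lambda_s(\kappa)>0$ be the unique solution of
\begin{equation}\label{eq:lambda}
\sum_{i=1}^bu_{s,i}=\kappa,\qquad u_{s,i}:=\frac{\tau_i^{2s}}{\tau_i^{2s}+\lambda_s}.
\end{equation}
Let $j=\lceil\kappa\mu\rceil$. By the law of large numbers, the probability in (\ref{eq:law}) tends to $1$ for $\lambda<\lambda_s$ and to $0$ for $\lambda>\lambda_s$. Since $\Gamma_j/j\to1$, we obtain
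\begin{equation}\label{eq:limit}
d_j(s)^2/j\to\lambda_s(\kappa)\quad\text{in probability}.
\end{equation}
Thus $(R_T)_{jj}^{\,q}\to g(\kappa):=(\lambda_T/\lambda_{T-1})^{q/2}$ in probability. As $0\le(R_T)_{jj}\le\|M\|=1$, we have $g\le1$, and bounded convergence gives
\begin{equation}\label{eq:intg}
\frac1\mu\,\E\sum_{j=1}^n(R_T)_{jj}^{\,q}\ \to\ \int_0^bg(\kappa)\,d\kappa .
\end{equation}

\paragraph{Step 2: $g$ is nonincreasing.}
Differentiating (\ref{eq:lambda}) gives
$$\frac{d\ln\lambda_s}{d\kappa}=-\frac1{\kappa-\sum_iu_{s,i}^2},$$
and the denominator is positive. The differences $u_{T,i}-u_{T-1,i}$ sum to zero. They have the sign of $\tau_i^2-\lambda_T/\lambda_{T-1}$, which decreases in $i$, so all their partial sums are nonnegative. The sequence $u_{T,i}+u_{T-1,i}$ also decreases in $i$. Summation by parts now shows that $\sum_i(u_{T,i}^2-u_{T-1,i}^2)\ge0$. Hence $\ln\lambda_T-\ln\lambda_{T-1}$ is nonincreasing in $\kappa$.

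\paragraph{Step 3: the limit $b\to\infty$.}
Put $x_s=\lambda_s^{q/(2s)}$ and $\phi_s(y)=1/(1+y^{2s/q})$. Then $g=x_T^T/x_{T-1}^{T-1}$, and (\ref{eq:lambda}) reads $\sum_{i\le b}\phi_s(ix_s)=\kappa$. The function $\phi_s$ is decreasing, with $\int_0^\infty\phi_s=c_s:=c(q/(2s))$. So for all $x>0$,
$$\frac1x\int_x^{(b+1)x}\phi_s(y)\,dy\le\sum_{i=1}^b\phi_s(ix)\le\frac{c_s}x .$$
The upper bound gives $x_T\le c_T/\kappa$.

Now fix $0<c'<c_{T-1}$, and choose $A>1$ with $\int_{c'/A}^{c'A}\phi_{T-1}\ge c'$. Let $b>A^2$ and $\kappa\in[A,b/A]$. At $x=c'/\kappa$, the lower bound gives $\sum_i\phi_{T-1}(ix)\ge\kappa$, so $x_{T-1}\ge c'/\kappa$. Consequently,
$$g(\kappa)\le\gamma'/\kappa\quad\text{on }[A,b/A],\qquad\gamma':=c_T^T/(c')^{T-1}.$$
On $(0,A)$ we use $g\le1$. On $(b/A,b)$, Step 2 gives $g\le\gamma'A/b$. Altogether,
$$\int_0^bg\le A+\gamma'\ln b+\gamma'A .$$
Divide by $\ln b$ and let $b\to\infty$. By (\ref{eq:intg}), no constant larger than $\gamma'$ is valid in (\ref{eq:main}). Finally, $\gamma'\to\gamma_{T,q}$ as $c'\uparrow c_{T-1}$. \qed

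\subsection{Proof of Corollary~\ref{co:main}}

From $\ln c(\theta)=\pi^2\theta^2/6+\mathcal O(\theta^4)$ we get, for fixed $q$,
$$\ln\gamma_{T,q}=-\frac{\pi^2q^2}{24\,T(T-1)}+\mathcal O(T^{-3}).$$
Part 1 now follows from (\ref{eq:trace}) and Theorem~\ref{th:main} with $q=1$.

For part 2, note that $M_T=M_TQ_{T-1}Q_{T-1}^\Hm$. Indeed, $Q_{T-1}$ is unitary when $T$ is odd, and its range contains the range of $M$ when $T$ is even. Hence $M_T=Q_TR_TQ_{T-1}^\Hm$, and the squared error equals $\|M\|_{\rm F}^2-\sum_j(R_T)_{jj}^2$. Apply Theorem~\ref{th:main} with $q=2$.

For part 3, take $T=2^{l+1}+1$. Form $(M^\top M)^{2^l}$ by $l$ squarings, and compute the two QR factorizations
$$(M^\top M)^{2^l}Q_0=Q_{T-1}P_{T-1},\qquad MQ_{T-1}=Q_TR_T .$$
With $P_T=R_TP_{T-1}$ and $d_j(s)=(P_s)_{jj}$, Proposition~\ref{pro:pivots} holds for $s=T-1$ and $s=T$. These are the only values used in the proof of (\ref{eq:main}). Finally, $1-\gamma_T=\mathcal O(4^{-l})$. \qed

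\section{Proof of Theorem~\ref{th:real}}

\subsection{Part 1}

Proposition~\ref{pro:law} is specific to complex Gaussians, so we replace it by a convexity argument. Normalize $\sum_j\sigma_j=1$, and put $\sigma_{r+1}=0$ and $[j]=\{1,\dots,j\}$. For $J\subseteq[r]$, let $\sigma_J=\prod_{i\in J}\sigma_i$, and let $G_J$ be the submatrix of $G$ with rows $J$ and columns $1,\dots,|J|$. Recall that the absolute determinant of a $j\times j$ standard Gaussian matrix is distributed as a product $\chi_1\cdots\chi_j$ of independent chi variables.

For real $s\ge0$, define $\psi_0(s)=0$ and
$$
\psi_j(s):=\frac12\,\E\ln\sum_{|J|=j}\Big(\frac{\sigma_J}{\sigma_{[j]}}\Big)^{2s}\Big(\frac{\det G_J}{\det G_{[j]}}\Big)^2,\qquad1\le j\le r .
$$
These functions are finite. They are nonnegative because of the term $J=[j]$, and convex in $s$ because log-sum-exp is convex. The same is then true of
$$H(s):=\sum_{j=1}^r(\sigma_j-\sigma_{j+1})\psi_j(s)=\int_0^\infty\psi_{j(y)}(s)\,dy,\qquad j(y):=\#\{i:\sigma_i>y\}.$$
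Proposition~\ref{pro:pivots} and the Cauchy--Binet formula give
$$\sum_{l\le j}\E\ln\frac{(R_T)_{ll}}{\sigma_l}=\psi_j(T)-\psi_j(T-1).$$
Therefore, for any $0\le s\le T-1$,
\begin{equation}\label{eq:H}
\ln\E\tr R_T\overset{(a)}{\ge}\sum_{j=1}^r\sigma_j\,\E\ln\frac{(R_T)_{jj}}{\sigma_j}\overset{(b)}{=}H(T)-H(T-1)\overset{(c)}{\ge}-\frac{H(s)}{T-s}.
\end{equation}
Here (a) is Jensen's inequality, (b) is summation by parts, and (c) uses the convexity of $H$ and $H(T)\ge0$. We now bound $H$ in two ways.

\paragraph{The bound at $s=1$.}
Let $C_0=-\E\ln\chi_1=0.6351\ldots$ By concavity of the logarithm, $\E\ln(\chi_l^2/l)\ge\E\ln\chi_1^2$. Hence $\E\ln|\det G_{[j]}|\ge\frac12\ln j!-jC_0$. Also, for any $\lambda>0$,
$$\E\sum_{|J|=j}\sigma_J^2(\det G_J)^2=j!\sum_{|J|=j}\sigma_J^2\le j!\,\lambda^{2j}\prod_{i=1}^r\Big(1+\frac{\sigma_i^2}{\lambda^2}\Big).$$
By Jensen's inequality, for $0\le j\le r$,
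$$\psi_j(1)\le\sum_{i\le j}\Big(C_0+\ln\frac\lambda{\sigma_i}\Big)+\frac12\sum_{i=1}^r\ln\Big(1+\frac{\sigma_i^2}{\lambda^2}\Big).$$
Take $j=j(y)$ and $\lambda=\pi y/2$, and integrate over $y>0$. The first sum contributes $C_0+\ln\frac\pi2-1$. The second contributes $1$, since $\int_0^\infty\ln(1+a^2/y^2)\,dy=\pi a$. So $H(1)\le C_0+\ln\frac\pi2<\ln3$, and (\ref{eq:H}) gives $\E\tr R_T\ge3^{-1/(T-1)}$.

\paragraph{The bound for large $s$.}
Let $|J|=j$ and $|J\setminus[j]|=l$. Project the rows of $G_J$ and $G_{[j]}$ onto the orthogonal complement of their common rows. This shows that $|\det G_J/\det G_{[j]}|$ is distributed as $\prod_{i\le l}\chi_i/\chi_i'$, with all variables independent.

In law, $\chi_1=\chi_iB_i$, where $B_i$ is the absolute value of a coordinate of an independent uniform unit vector in $\R^i$. Since $\E B_i^{2/3}\,\E B_i^{-2/3}\ge1$,
$$\E(\chi_i/\chi_i')^{2/3}\le\E(\chi_1/\chi_1')^{2/3}=\frac1{\cos(\pi/3)}=2,$$
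where we used the fractional moment of the Cauchy law. Thus $\E|\det G_J/\det G_{[j]}|^{2/3}\le2^l$.

For $j=j(y)$, put $v_i(y)=\min\{\sigma_i/y,\,y/\sigma_i\}$. The symmetric difference $J\triangle[j]$ has $2l$ elements, and $\sigma_J/\sigma_{[j]}=\prod_{i\in J\triangle[j]}v_i(y)$. We use $\frac12\E\ln Z\le\frac32\ln\E Z^{1/3}$ and the subadditivity of $x\mapsto x^{1/3}$ to obtain
$$
\psi_{j(y)}(s)\le\frac32\ln\sum_{|J|=j}\ \prod_{i\in J\triangle[j]}\big(\sqrt2\,v_i^{2s/3}\big)\le\frac32\sum_{i=1}^r\ln\big(1+\sqrt2\,v_i^{2s/3}\big)\le\frac3{\sqrt2}\sum_{i=1}^rv_i^{2s/3}.
$$
For $a>1$ we have $\int_0^\infty v_i(y)^a\,dy=2a\sigma_i/(a^2-1)$. For $T\ge21$, the choice $s=T/2$ therefore gives
$$\frac{H(T/2)}{T/2}\le\frac{18\sqrt2}{T^2-9}\le\frac{26}{T^2},$$
and (\ref{eq:H}) yields $\E\tr R_T\ge e^{-26/T^2}$. For $2\le T\le20$ the same inequality follows from the first bound, since then $\ln3/(T-1)\le26/T^2$. \qed

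\subsection{Part 2}

Appendix~\ref{sec:sharp} uses the complex field only to prove (\ref{eq:limit}). So it suffices to prove (\ref{eq:limit}) for a real start, with the same matrices and $q=1$. Put $a_i=\tau_i^{2s}$ and $j=\lceil\kappa\mu\rceil$, and let $\mu\to\infty$.

By the Mar\v cenko--Pastur theorem \cite{mp}, the empirical spectral distribution of $S_j(s)/j$ converges weakly in probability to a deterministic law. The Stieltjes transform $\mathfrak m$ of that law satisfies
$$z=-\frac1{\mathfrak m(z)}+\frac1\kappa\sum_{i=1}^b\frac{a_i}{1+a_i\mathfrak m(z)} .$$
The least singular value of an $n\times j$ standard Gaussian matrix is at least $\sqrt n-\sqrt j-x$ with probability at least $1-e^{-x^2/2}$ \cite{ds}. Since $n/j\to b/\kappa>1$, the eigenvalues of $S_j(s)/j$ exceed a positive constant with probability tending to one.

It follows that $\tr S_j(s)^{-1}\to\mathfrak m(0)>0$ in probability. Letting $z\to0$ above and comparing with (\ref{eq:lambda}) gives $\mathfrak m(0)=1/\lambda_s(\kappa)$. Conditionally on $S_j(s)$, the variable $h^\top S_j(s)^{-1}h$ has mean $\tr S_j(s)^{-1}$ and variance $2\tr S_j(s)^{-2}$, and this variance tends to zero in probability. By Proposition~\ref{pro:pivots}, $\|h\|_2^2/d_j(s)^2\to1/\lambda_s(\kappa)$. Since $\|h\|_2^2/j\to1$, this proves (\ref{eq:limit}). \qed

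\section{Proofs for Gluon with the QR-based LMO}

The arguments in this section follow the momentum analyses of \cite{cutkosky,kovalev,gluon,qian}. We give the details because our LMO guarantee holds only in expectation and the direction may be reused.

\subsection{A technical lemma}

Write $\hat k=N\lfloor k/N\rfloor$ and
$$g_i^k=\E\|\nabla_if(X^k)\|_\star,\qquad e_i^k=\E\|M_i^k-\nabla_if(X^k)\|_\star,\qquad\ell_i^k=(L_i^0+L_i^1g_i^k)\,t_i\eta .$$
These quantities are finite, since each iterate lies in a deterministic bounded set.

\begin{lemma}\label{lm:tech}
Let Assumptions~\ref{as:smooth} and~\ref{as:noise} hold, and suppose that $\|X_i^{k+1}-X_i^k\|\le a\,t_i\eta$ for all $i$ and $k$. Then
\begin{align}
e_i^k&\le(1-\alpha)^k\rho\sigma+\sqrt\alpha\rho\sigma+a\sum_{j=1}^k(1-\alpha)^{k+1-j}\ell_i^j,\label{eq:err}\\
\E\langle\nabla_if(X^k),\hat D_i^k\rangle&\le-\gamma g_i^k+2e_i^{\hat k}+2a(N-1)\ell_i^k.\label{eq:align}
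\end{align}
Moreover, for all $X,Y\in\mathcal S$,
\begin{equation}\label{eq:taylor}
|f(Y)-f(X)-\langle\nabla f(X),Y-X\rangle|\le\sum_{i=1}^p\frac{L_i^0+L_i^1\|\nabla_if(X)\|_\star}2\|Y_i-X_i\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\zeta^j=\nabla_if_{\xi^j}(X^j)-\nabla_if(X^j)$. Unrolling the momentum recursion gives
\begin{align*}
M_i^k-\nabla_if(X^k)={}&(1-\alpha)^k\zeta^0+\alpha\sum_{j=1}^k(1-\alpha)^{k-j}\zeta^j\\
&+\sum_{j=1}^k(1-\alpha)^{k+1-j}\big(\nabla_if(X^{j-1})-\nabla_if(X^j)\big).
\end{align*}
The $\zeta^j$ are martingale differences, so the second term has expected squared Frobenius norm at most $\alpha\sigma^2$. We bound the first two terms by Assumption~\ref{as:noise}, and the third by Assumption~\ref{as:smooth} with base point $X^j$. This proves (\ref{eq:err}).

The start used at iteration $\hat k$ is independent of $M_i^{\hat k}$. Hence $\E\langle M_i^{\hat k},\hat D_i^k\rangle\le-\gamma\E\|M_i^{\hat k}\|_\star$, by Corollary~\ref{co:main} or Theorem~\ref{th:real}. Using $\|\hat D_i^k\|\le1$, $\gamma\le1$ and the triangle inequality, we get
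$$\E\langle\nabla_if(X^k),\hat D_i^k\rangle\le-\gamma g_i^k+2\,\E\|\nabla_if(X^k)-M_i^{\hat k}\|_\star .$$
By Assumption~\ref{as:smooth} with base point $X^k$, the last expectation is at most $e_i^{\hat k}+a(N-1)\ell_i^k$. This proves (\ref{eq:align}). Finally, (\ref{eq:taylor}) follows by integrating Assumption~\ref{as:smooth} along the segment from $X$ to $Y$.
\end{proof}

\subsection{Proofs of Theorem~\ref{th:nc} and Corollary~\ref{co:nc}}

Lemma~\ref{lm:tech} applies with $a=1$. From (\ref{eq:taylor}) and (\ref{eq:align}),
\begin{equation}\label{eq:descent}
\E f(X^{k+1})\le\E f(X^k)+\sum_{i=1}^pt_i\eta\Big[-\gamma g_i^k+2e_i^{\hat k}+\Big(2(N-1)+\frac12\Big)\ell_i^k\Big].
\end{equation}
Since $1-(1-\alpha)^N\ge N\alpha(1-\alpha)^{N-1}$, every $j\ge0$ satisfies
$$\sum_{k:\,\hat k\ge j}(1-\alpha)^{\hat k-j}\le\frac N{1-(1-\alpha)^N}\le\frac1\alpha+N-1 .$$
Together with (\ref{eq:err}), this gives
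$$\sum_{k<K}e_i^{\hat k}\le(\Lambda+K\sqrt\alpha)\rho\sigma+\Big(\frac1\alpha+N-1\Big)\sum_{k<K}\ell_i^k .$$
Summing (\ref{eq:descent}) over $k$, we obtain
$$
\gamma\sum_{k<K}\sum_it_ig_i^k\le\frac{\Delta^0}\eta+2(\Lambda+K\sqrt\alpha)\rho\sigma\sum_it_i+\Big(2\Lambda+\frac12\Big)\sum_{k<K}\sum_it_i\ell_i^k .
$$
The part of the last term that contains $L_i^1$ is at most $\vartheta\sum_k\sum_it_ig_i^k$. Moving it to the left and dividing by $(\gamma-\vartheta)K$ proves the theorem.

In both parts of the corollary, $\vartheta=\mathcal O(K^{-1/4}\max_iL_i^1t_i)$ and $\gamma$ is bounded below by a positive absolute constant. Part 1 follows from $\gamma_2=\pi/4$ and $\gamma_2^\R=1/3$.

In part 2, each layer uses $T\lceil K/T\rceil\le K+T$ factorizations. We have $\Lambda\le(1+2K^{-1/3})/\alpha$, so the bracket in $\mathcal B$ is at most $1+2K^{-1/3}$ times its value at $N=1$. Let $\vartheta_1$ be the value of $\vartheta$ at $N=1$. Then $\vartheta-\vartheta_1\le2K^{-1/3}\vartheta_1\le K^{-1/3}$, and $1-\gamma=\mathcal O(T^{-2})=\mathcal O(K^{-1/3})$. Since $\gamma-\vartheta\ge\gamma/2$,
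$$\frac{1-\vartheta_1}{\gamma-\vartheta}=1+\frac{(1-\gamma)+(\vartheta-\vartheta_1)}{\gamma-\vartheta}=1+\mathcal O(K^{-1/3}),$$
with an absolute implied constant. \qed

\subsection{Proofs of Theorem~\ref{th:sc} and Corollary~\ref{co:sc}}

Since $\|\hat D_i^k\|\le1$ and $\eta\ge\beta D_\nu$, induction on $k$ gives $\beta\|X_i^k\|\le t_i\eta$. We also have $\beta\|X_i^*\|\le(1-\nu)\gamma t_i\eta$. Put $Y=\beta X^*+(1-\beta)X^k$. Then $\|X_i^{k+1}-X_i^k\|$ and $\|Y_i-X_i^k\|$ are both at most $2t_i\eta$, so Lemma~\ref{lm:tech} applies with $a=2$.

We apply (\ref{eq:taylor}) with base point $X^k$, once to $X^{k+1}$ and once to $Y$. This gives
$$\E f(X^{k+1})\le\E f(Y)+\sum_i\E\langle\nabla_if(X^k),\,t_i\eta\hat D_i^k-\beta X_i^*\rangle+4\sum_it_i\eta\,\ell_i^k .$$
Let $F_k=\E[f(X^k)-f(X^*)]$. By star-convexity and (\ref{eq:align}) with $N=1$,
$$F_{k+1}\le(1-\beta)F_k+\sum_it_i\eta\big(-\nu\gamma g_i^k+2e_i^k+4\ell_i^k\big).$$
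We unroll this recursion with the weights $w_k=(1-\beta)^{K-1-k}$, which satisfy
$$\sum_{k<K}w_k\le\frac1\beta,\qquad\sum_{k<K}w_k(1-\alpha)^k\le\frac1\alpha,\qquad\sum_{k=j}^{K-1}w_k(1-\alpha)^{k+1-j}\le\frac{1-\alpha}{\alpha-\beta}\,w_j .$$
Using (\ref{eq:err}) and $1+\frac{1-\alpha}{\alpha-\beta}\le\frac1{\alpha-\beta}$, we arrive at
$$
F_K\le(1-\beta)^K\Delta^0+\sum_it_i\eta\left[\frac{2\rho\sigma}\alpha+\frac{2\sqrt\alpha\rho\sigma}\beta+\sum_{k<K}w_k\Big(\frac{4\ell_i^k}{\alpha-\beta}-\nu\gamma g_i^k\Big)\right].
$$
By the condition on $L_i^1$, the expression in round brackets is at most $4L_i^0t_i\eta/(\alpha-\beta)$. This proves the theorem.

For the corollary, $\beta\le\frac18$ implies $\alpha-\beta\ge\alpha/2$, so the conditions of the theorem hold. It remains to substitute $\beta/\alpha=\sqrt\alpha=\beta^{1/3}$ and $(1-\beta)^K\le1/K$. \qed

\end{document}
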